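# Structural Stability and Moduli for Families of Feasible Sets in Semi-infinite Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study feasible sets of semi-infinite problems whose $C^\infty$ data depend on $p$ parameters from a compact ball. Feasible sets and index sets are assumed to stay bounded under small perturbations. Families are compared by homeomorphisms that respect the projection to the parameter space.

For $p=1$, Jongen and Rückmann described the generic changes of the feasible set, except those caused by the birth or death of a component of the index set. We determine exactly which changes of this kind occur generically, and we prove that structurally stable one-parameter families are open and dense. For every $p\ge4$ density fails: in suitable dimensions there is an open set of families in which each equivalence class is nowhere dense. Density holds for all $p$ if the index sets satisfy the linear independence constraint qualification. It also holds for all $p$, with no constraint qualification, in the larger space of data whose index set may depend on the decision variable.

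**Key words:** Bifurcation point, feasible set, moduli, parametric family, semi-infinite optimization, structural stability

**AMS subject classification:** 90C31, 90C34, 58K25

## 1. Introduction

The objects of this paper are the families of sets

$$M(t)=\{x\in\mathbb R^n\mid H(x,t)=0,\ G(x,y,t)\ge0\text{ for all }y\in Y(t)\},\tag{1.1}$$

where

- the parameter $t$ ranges over the closed unit ball $T\subset\mathbb R^p$,
- $Y(t)=\{y\in\mathbb R^r\mid U(y,t)=0,\ V(y,t)\ge0\}$,
- $H,G,U,V$ are smooth ($C^\infty$), with values in $\mathbb R^m,\mathbb R,\mathbb R^a,\mathbb R^b$, and $m<n$, $a<r$.

We also consider *generalized* data, for which $U$ and $V$ may depend on $x$.

Our point of departure is the work of Jongen and Rückmann [10] on the case $p=1$. For an open and dense subset of their boundedness class BAP they found five cases. In four of them $M(t)$ keeps its topology or changes like a set given by finitely many constraints [9]. In the remaining case a component of $Y(t)$ is born or dies, and no description of the change is given.

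Other earlier results concern the stability of a single feasible set [5, 13] and the constancy of the topology along a parameter interval [11]. For finitely many constraints, the generic germs with at most four parameters are classified in [7]. Generic singularities of extremal value functions are studied in [2, 17]. For generalized problems, [6] gives local models when the index set is one-dimensional, and [12] develops a Morse theory.

We compare whole families, by homeomorphisms $(x,t)\mapsto(\Phi_t(x),\psi(t))$. This is stronger than comparing the individual sets $M(t)$ or their union in $\mathbb R^n\times T$. Three questions arise.

- Which jumps of $M(t)$ does the birth of an index component produce generically?
- Does a generic family keep its equivalence class under perturbation?
- How does the answer depend on the number of parameters?

The next example shows why several parameters can make a difference.

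EXAMPLE 1.1. Let $G=x_2+e^{x_1}y_1+y_2$ and $\kappa,\theta>0$. Suppose that the index set consists of the point $(0,\theta\kappa)$ and that the index $(\kappa,0)$ is born. The feasible set loses the part $\{-\theta\kappa\le x_2<-\kappa e^{x_1}\}$. As $\kappa\to0$, this part tends to the half-line $\{x_1\le\log\theta,\ x_2=0\}$. The limit depends on $\theta$. Thus nearby jumps can mark a continuum of subsets in a single feasible set, and an equivalence has to respect them.

Section 2 fixes the notions. Section 3 treats one parameter and Section 4 four or more. Section 5 reduces smooth families to polynomial ones, and Section 6 derives a genericity theorem for all $p$. Under the boundedness assumption of Section 2, the results are these.

- **One parameter (Theorem 3.4).** Stable families are open and dense, births and deaths included. Generically, a birth acts as the sudden addition of one smooth transversal inequality to a smooth compact manifold with boundary, given by a regular system. Every such jump occurs in a stable family.
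- **Four or more parameters (Theorem 4.1).** For $(n,m,r,a,b)=(4,1,3,0,4)$ there is a nonempty open set in which every equivalence class is nowhere dense. So no countable list describes the generic families.
- **Any number of parameters (Theorem 6.2).** Stable families are open and dense among the data whose index sets satisfy the linear independence constraint qualification. They are also open and dense among generalized data.

Moduli caused by blowing up and by rigid webs of curves go back to Thom [20], Dufour [3] and Nakai [18]. Theorem 4.1 shows that this mechanism survives all perturbations within the class (1.1). The closest predecessor of Theorem 6.2 is Nakai's theorem [19] that generic convergent diagrams of proper smooth mappings are topologically stable. We have to admit corners and non-closed sets, and our proof does not use that theorem.

Our data are $C^\infty$ and $T$ is compact, whereas [10] admits $C^2$ data and $t\in\mathbb R$. For singular index sets $Y(t)$ we do not decide whether stable families are dense when $p=2$ or $p=3$.

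## 2. Notations, preliminary results

### Equivalence and the sets BD, REG and GBD

For $F=(H,G,U,V)$ put $M_F=\{(x,t)\mid t\in T,\ x\in M(t)\}$. The space of data carries the strong topology $C^\infty_s$, in which it is a Baire space. *Weak* convergence means locally uniform convergence of all derivatives.

DEFINITION 2.1. The data $F$ and $F'$ are *equivalent* if a homeomorphism $(x,t)\mapsto(\Phi_t(x),\psi(t))$ of $\mathbb R^n\times T$, with $\psi$ a homeomorphism of $T$, maps $M_F$ onto $M_{F'}$. We call $F$ (*structurally*) *stable* if all data in a neighbourhood of $F$ are equivalent to $F$.

Stable data form an open set, so only their density is in question.

DEFINITION 2.2. We write $F\in BD$ if there are closed balls $X\subset\mathbb R^n$ and $K\subset\mathbb R^r$, a neighbourhood of $T$ and a neighbourhood of $F$ on which $M(t)\subset\operatorname{int}X$ and $Y(t)\subset\operatorname{int}K$. The set $GBD$ of generalized data is defined in the same way, with $Y(x,t)\subset\operatorname{int}K$ for $x\in X$.

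The set $REG$ consists of those $F\in BD$ for which (LICQ) holds on $Y(t)$ for all $t\in T$. This means that the $y$-gradients of the active constraints are linearly independent.

All three sets are open. For $p=1$, $BD$ contains the smooth elements of BAP; see the proofs of [10, Lemmas 4.4 and 4.8].

Let $F^\nu\to F$ weakly, with $F$ in $BD$ or $GBD$. To *cut off* $F^\nu$ is to replace it by $F+\chi\,(F^\nu-F)$. Here each component has its own compactly supported factor $\chi$, which depends only on the variables of that component and equals 1 near $X\times K\times T$. The new sequence converges in $C^\infty_s$. For large $\nu$, its feasible sets are those of $F^\nu$ with $x$ restricted to $X$ and $y$ to $K$.

### Deformations

A *deformation* of a smooth map $f$ is a family $f_\sigma$, jointly smooth in $\sigma\in\mathbb R$ and the other variables, with $f_0=f$. Part (i) of the next lemma is a familiar curve lemma, cf. [14].

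LEMMA 2.3. (i) *If $f^\nu\to f$ weakly, there is a deformation whose values at $\sigma=2^{-i}$, $i\ge1$, form a subsequence of $(f^\nu)$. Each $f_\sigma-f$ is a multiple of some $f^\nu-f$.*

(ii) *Let $F$ belong to $BD$ or $GBD$. Suppose that, for every deformation supported in a compact set, $F_\sigma$ is equivalent to $F$ for small $\sigma$. Then $F$ is stable.*

*Proof.* Take smooth functions $\beta_i$ with disjoint supports in $(0,\infty)$ and $\beta_i(2^{-i})=1$. Choose $\nu_i$ so that $\beta_i(\sigma)(f^{\nu_i}-f)$ has $C^i$-norm at most $2^{-i}$ on the ball of radius $i$. Adding the sum of these terms to $f$ proves (i).

If $F$ is not stable, the neighbourhood in Definition 2.2 contains data that are not equivalent to $F$ and converge weakly to $F$. Cut them off and apply (i). □

### Bifurcation points

We use the terminology of [10]. The condition (EMFCQ) holds at $x\in M(t)$ if $D_xH$ is onto and some $\xi\in\ker D_xH$ satisfies $D_xG(x,y,t)\xi>0$ for all $y\in Y(t)$ with $G(x,y,t)=0$. For finitely many constraints it is called (MFCQ). Points of $M$ or $Y$ at which the respective condition fails are *bifurcation points*.

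A bifurcation point of a finite system in the variables $(z,t)$, $t\in\mathbb R$, is *nondegenerate* if

- the $(z,t)$-gradients of the active constraints are independent,
- in the linear relation among their $z$-gradients, all inequality multipliers are positive,
- the $z$-Hessian of the corresponding combination is nonsingular on the common kernel of these $z$-gradients.

Suppose that all active indices at $(\bar x,\bar t)\in M_F$ are nondegenerate minimizers of $G(\bar x,\cdot,\bar t)$ on $Y(\bar t)$. Then $M_F$ is locally described by $H=0$ and finitely many smooth inequalities, which vary smoothly under deformations (the Reduction Ansatz). A bifurcation point of $M$ is *nondegenerate* if this reduction applies and the point is nondegenerate for the reduced system.

### Stratifications

The following facts are needed in Section 5 only.

**(S1)** A semialgebraic set has a finite stratification into smooth semialgebraic manifolds that is compatible with a given semialgebraic subset and satisfies Verdier's condition (w). Such a stratification is Whitney regular [16, 22]. For disjoint semialgebraic manifolds $S,S'$, the points of $S$ at which $S'$ is not Whitney regular over $S$ form a semialgebraic set of dimension less than $\dim S$ [4, Chapter I].

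**(S2)** A map $\zeta$ on a stratified set is *rugose* if it is smooth on strata and, near each point of each stratum $S$, satisfies $\|\zeta(q')-\zeta(q)\|\le c\|q'-q\|$ for $q\in S$ and arbitrary $q'$. For a stratification as in (S1), a linear map that is submersive on all strata admits rugose lifts, tangent to the strata, of constant vector fields. A rugose field tangent to the strata of a locally closed set has a continuous local flow preserving the strata [22, Section 4]. The last assertion rests on Gronwall's inequality and needs only smooth strata.

**(S3)** (Thom's second isotopy lemma [4, Chapter II].) Let $A\xrightarrow{\pi}B\to J$ be proper smooth maps, where $A,B$ are locally closed Whitney stratified sets and $J$ is an open interval. Suppose that $\pi$ maps strata submersively to strata and that the strata of $B$ map submersively to $J$. Assume Thom's condition: if $q^\nu\in S'$ tend to $q\in S$, every limit of the spaces $\ker D(\pi|S')(q^\nu)$ contains $\ker D(\pi|S)(q)$. Then $\pi$ is locally trivial over $J$, by homeomorphisms preserving the strata.

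## 3. Deformation of $M(t)$ in one parameter

In this section $T=[-1,1]$. We first add a deformation parameter to the normal forms of [9].

LEMMA 3.1. *Let a finite system be deformed near a nondegenerate bifurcation point $(\bar z,\bar t)$. There are a smooth function $c(\sigma)$ with $c(0)=\bar t$ and local $z$-coordinates, depending smoothly on $(t,\sigma)$, in which the system consists of equations $z_i=0$ together with either*

$$t-c(\sigma)=q\qquad\text{or}\qquad\pm(t-c(\sigma))\ge q+\sum_{i\in I}z_i,\quad z_i\ge0\ \ (i\in I).$$

*Here $q$ is a fixed nondegenerate quadratic form in the remaining coordinates.*

*Proof.* Let $w_1,\dots,w_k$ be the active constraints. Number them so that $w_k$ has a nonzero multiplier and is an inequality if any inequality is active. Then $w_1,\dots,w_{k-1}$ can be taken as coordinates $z_1,\dots,z_{k-1}$. In these coordinates $D_tw_k\ne0$, so $w_k$ is a nonvanishing multiple of some $t-f(z,\sigma)$. We may set the coordinates that belong to equations equal to zero in $f$.

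The Morse lemma with parameter, applied on $z_1=\dots=z_{k-1}=0$, gives
$$f=c(\sigma)+\sum_{j\ge k}\pm z_j^2+\sum_{i\in I}z_ia_i(z,\sigma),$$
where $I$ lists the inequalities other than $w_k$. Positivity of the multipliers makes the $a_i$ nonzero and fixes their signs. Replace $z_i$ by $z_i|a_i|$ for $i\in I$. □

A nondegenerate bifurcation point $(\bar y,\bar t)$ of $Y$ is a *birth* or a *death* if $q$ is definite in the first form, or positive definite (possibly in no variables) in the second. These are Subtypes 1a and 2a of [10], and we call $\bar t$ a *jump value*. In all other cases the normal form is lower semicontinuous in $(t,\sigma)$. So is $Y$ near every point satisfying (MFCQ).

### Local triviality

As in [5, 13], we move boundaries along a vector field.

LEMMA 3.2. *Let $\varphi_\lambda,\varphi'_\lambda:\mathbb R^n\to\mathbb R$ be continuous in $(x,\lambda)$ and locally Lipschitz in $x$, uniformly in $\lambda$, with $\varphi_0=\varphi_0'$. Let $\xi_\lambda$ be a smooth family of vector fields supported in a compact set. Suppose that both functions increase at rate at least 1 along $\xi_\lambda$ in a fixed neighbourhood $O$ of a compact set $Q$.*

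*Then, for small $\lambda$, there is a continuous family of homeomorphisms $\Theta_\lambda$, supported in $O$ and preserving each trajectory, such that*

- *$\varphi'_\lambda(\Theta_\lambda x)$ lies between $\varphi_\lambda(x)$ and $\varphi'_\lambda(x)$ for all $x$,*
- *$\varphi'_\lambda\circ\Theta_\lambda=\varphi_\lambda$ on a fixed neighbourhood of $Q$,*
- *$\Theta_\lambda$ is the identity whenever $\varphi_\lambda=\varphi'_\lambda$.*

*Proof.* Take a smooth $\chi:\mathbb R^n\to[0,1]$ with compact support in $O$ and $\chi=1$ near $Q$. For $x$ near $\operatorname{supp}\chi$ there is a unique small time $\tau$ at which $\varphi'_\lambda$ takes the value $\varphi_\lambda(x)$ on the trajectory of $x$. This time is continuous in $(x,\lambda)$, and $|\tau|\le|\varphi_\lambda(x)-\varphi'_\lambda(x)|$. Let $\Theta_\lambda$ move $x$ for the time $\chi\tau$.

On a trajectory with time variable $s$, the map $s\mapsto s+\tau$ is locally $(\varphi'_\lambda)^{-1}\circ\varphi_\lambda$. It is therefore Lipschitz, with derivative at least a uniform constant $c\in(0,1]$. Hence $s\mapsto s+\chi\tau$ has derivative at least $c-|\tau\,d\chi/ds|$, which is positive for small $\lambda$. So $\Theta_\lambda$ is bijective on every trajectory. A continuous bijection of $\mathbb R^n$ with compact support is a homeomorphism. The three properties follow from the construction. □

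Call a function $g$ *transversal* to a feasible set $N$ if (EMFCQ) holds on $N\cap\{g=0\}$ after $g=0$ has been appended to the equations.

LEMMA 3.3. *Let $\mu$ and $\sigma$ range over intervals containing $0$, possibly as an end point. Let $H,G$ depend smoothly on $(\mu,\sigma)$. Let $Y_{\mu,\sigma}$ be compact sets that are either all empty or continuous in the Hausdorff metric. Put*
$$N_{\mu,\sigma}=\{x\in X\mid H=0,\ G\ge0\text{ on }Y_{\mu,\sigma}\},$$
*and assume $N_{0,0}\subset\operatorname{int}X$.*

(i) *If (EMFCQ) holds on $N_{0,0}$, then for small $(\mu,\sigma)$ there is a continuous family of homeomorphisms $\Phi_{\mu,\sigma}$, supported in $X$, with $\Phi_{\mu,0}=\mathrm{id}$ and $\Phi_{\mu,\sigma}(N_{\mu,0})=N_{\mu,\sigma}$.*

(ii) *The same is true if (EMFCQ) fails only at $\bar x$, provided that near $(\bar x,0,0)$ the flow of some smooth field $\partial_\sigma+\zeta\,\partial_x$ preserves both $\{H=0\}$ and the feasible set.*

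(iii) *In (i), let $g_{\mu,\sigma}$ be a smooth family with $g_{0,0}$ transversal to $N_{0,0}$. Then $\Phi$ can be chosen to preserve the sign of $g$ on the feasible sets.*

*Proof. Step 1.* Near each point of $N_{0,0}$ other than $\bar x$, the derivative $D_xH$ is onto. So some field $\partial_\sigma+\zeta\,\partial_x$ annihilates $H$ there. In (iii) we let it annihilate $g$ as well if $g$ vanishes at the point; otherwise we shrink its domain until $g\ne0$.

Patch these fields by a partition of unity, using only the given field near $\bar x$, and pull the data back by the flow. Afterwards, in a neighbourhood $O_0\subset X$ of $N_{0,0}$, the set $S_\mu=\{H=0\}\cap O_0$ and the sign of $g$ on it do not depend on $\sigma$. In (ii), neither does $N_{\mu,\sigma}\cap O_1$, for some open neighbourhood $O_1$ of $\bar x$. In the other cases put $O_1=\emptyset$. By continuity, $N_{\mu,\sigma}\subset O_0$ for small $(\mu,\sigma)$. If the index sets are empty, we are done.

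*Step 2.* Put $\varphi_{\mu,\sigma}=\min_{Y_{\mu,\sigma}}G$ and $Q=\{x\in N_{0,0}\setminus O_1\mid\varphi_{0,0}(x)=0\}$. At each point of $Q$ take an (EMFCQ) vector and project it onto the nearby spaces $\ker D_xH_{\mu,0}$. At zeros of $g$ in (iii), use $(H,g)$ in place of $H$.

Patching gives fields $\xi_\mu$, supported in $O_0$ and tangent to $S_\mu$, and in (iii) also to $S_\mu\cap\{g=0\}$. The set of minimizers $y$ is upper semicontinuous. So after scaling, $D_xG\,\xi_\mu\ge2$ at all minimizers, for $x$ near $Q$ and small $(\mu,\sigma)$. By Danskin's formula, Lemma 3.2 applies to $\varphi=\varphi_{\mu,0}$ and $\varphi'=\varphi_{\mu,\sigma}$.

Let $x\in S_\mu$ lie outside the fixed neighbourhood of $Q$ in that lemma. Then $\varphi(x)\ge0$ if and only if $\varphi'(x)\ge0$. In $O_1$ this holds by Step 1. Outside $O_1$ it holds for small $(\mu,\sigma)$, since counterexamples would accumulate in $Q$. Consequently, on all of $S_\mu$ we have $\varphi'(\Theta x)\ge0$ exactly when $\varphi(x)\ge0$. □

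### Jumps and stability

Let $(\bar y,\bar t)$ be a birth or a death. Put $Y^*=Y(\bar t)\setminus\{\bar y\}$, $g=G(\cdot,\bar y,\bar t)$ and

$$N=\{x\mid H(x,\bar t)=0,\ G(x,\cdot,\bar t)\ge0\text{ on }Y^*\},\qquad N^+=N\cap\{g\ge0\}=M(\bar t).$$

If $F\in BD$, then $N\subset\operatorname{int}X$. Indeed, an arbitrarily small shift of $t$ in $(U,V)$ near $(\bar y,\bar t)$ removes $\bar y$ and makes $N$ the feasible set at $\bar t$.

Let $\mathcal F$ be the set of all $F\in BD$ with the following properties.

**(G1)** All bifurcation points of $Y$ and of $M$ over $T$ are nondegenerate. No two of them lie over the same $t$, and none lies over $\pm1$.

**(G2)** At each jump value, (EMFCQ) holds on $N$, and $g$ is transversal to $N$.

A *smooth pair* is a pair of sets $\big(\{h=0,f\ge0\},\{h=0,f\ge0,g\ge0\}\big)$ in $\mathbb R^n$, where $h=(h_1,\dots,h_m)$, $f$ and $g$ are smooth. We require that the first set be compact and that, at each of its points, those of $h_i,f,g$ which vanish have independent gradients.

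THEOREM 3.4. *Let $p=1$.*

(i) *The set $\mathcal F$ is dense in $BD$.*

(ii) *Every $F\in\mathcal F$ is stable.*

(iii) *Let $F\in\mathcal F$ have a birth at $\bar t$. Over a neighbourhood of $\bar t$, a homeomorphism that preserves $t$ maps $M_F$ onto*
$$(N\times\{t<\bar t\})\cup(N^+\times\{t\ge\bar t\}).$$
*For a death, the direction of $t$ is reversed.*

(iv) *Up to homeomorphisms of $\mathbb R^n$, every pair $(N,N^+)$ in (iii) is a smooth pair. Conversely, every smooth pair occurs, already for $r=b=1$ and $a=0$.*

The sets $N$ and $N^+$ are the fibres over $\bar t$ of $\operatorname{cl}M_F$ and $M_F$. So by (iii) the pair, up to ambient homeomorphism, is a complete invariant of the family near the jump.

*Proof. Step 1: density.* By [10, Theorem 4.1 and Remark 4.2], residually many data have only nondegenerate bifurcation points, at most one over each $t$. Such points are isolated, hence countable. A small translation in $t$, followed by cutting off, therefore yields (G1). So (G1) holds on a dense set.

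Let $\mathcal O\subset BD$ consist of the data that satisfy (G1) as far as $Y$ is concerned. Nondegenerate bifurcation points persist and move continuously (Lemma 3.1 and [9]), so $\mathcal O$ is open and dense. On $\mathcal O$ the sets $Y^*$ vary continuously, so (G2) is an open condition. It remains to achieve (G2) at one jump value by a perturbation near that value.

By Sard's theorem, adding small constants to $(U,V)$ near $Y^*$ gives (LICQ) on $Y^*$. Then $Y^*$ is a finite union of manifolds, one for each active set. Next add small constants to $H$, and to $G$ near $\bar y$, so that $0$ is a regular value of $H(\cdot,\bar t)$ and of $(H(\cdot,\bar t),g)$ in $\operatorname{int}X$. Let $Z$ be either of the two zero sets.

Suppose that the corresponding (EMFCQ) fails at $x\in N\cap Z$. By separation and Carathéodory's theorem, a convex combination of $k\le n+1$ active gradients $D_xG(x,y^j,\bar t)$ vanishes on the tangent space of $Z$. Each $y^j$ minimizes $G(x,\cdot,\bar t)$ on its manifold $S_j\subset Y^*$, with value $0$. Hence $0$ is a critical value of

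$$\sum_j\mu_jG(x,y^j,\bar t)\quad\text{on}\quad Z\times S_1\times\dots\times S_k\times\Big\{\sum_j\mu_j=1\Big\}.$$

Adding a constant to $G$ near $Y^*$ shifts these finitely many functions by that constant. Sard's theorem now gives (G2). (For this use of Sard's theorem compare [1].)

*Step 2: local isotopies.* Let $F\in\mathcal F$. A limit of bifurcation points is again a bifurcation point, or a point of some $N$ that violates (EMFCQ). So by (G1) and (G2) there are only finitely many.

Let $F_\sigma$ be a compactly supported deformation. After a smooth $\sigma$-dependent reparametrization of $T$, all functions $c(\sigma)$ of Lemma 3.1 are constant. For $t$ near any $\bar t\in T$ and small $\sigma$, we construct a continuous family of homeomorphisms $\Phi_{t,\sigma}$, supported in $X$, with

$$\Phi_{t,0}=\mathrm{id},\qquad\Phi_{t,\sigma}(M_0(t))=M_\sigma(t).\tag{3.1}$$

*Case 1: $\bar t$ is not a jump value.* Then $Y_\sigma(t)$ is continuous near $(\bar t,0)$. Apply Lemma 3.3 with $\mu=t-\bar t$. If $M$ has a bifurcation point over $\bar t$, use part (ii), with the field $\partial_\sigma$ in the coordinates of Lemma 3.1.

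*Case 2: $\bar t$ is a jump value,* say of a birth. Let $N_\sigma$ and $N^+_\sigma$ be the two sets belonging to $F_\sigma$. Lemma 3.3(iii) gives an isotopy $\Psi_\sigma$ that maps $(N_0,N_0^+)$ onto $(N_\sigma,N^+_\sigma)$.

The index set is continuous on $t\ge\bar t$. Without the new component it is continuous on $t\le\bar t$. Apply Lemma 3.3(i) on each side, now with $t-\bar t$ as deformation variable and $\sigma$ as auxiliary parameter. We obtain families $\Theta^\pm_{t,\sigma}$, equal to the identity at $t=\bar t$, with

$$\Theta^-_{t,\sigma}(N_\sigma)=M_\sigma(t)\quad(t<\bar t),\qquad\Theta^+_{t,\sigma}(N^+_\sigma)=M_\sigma(t)\quad(t\ge\bar t).$$

For $\sigma=0$ this proves (iii). The maps $\Phi_{t,\sigma}=\Theta^\pm_{t,\sigma}\circ\Psi_\sigma\circ(\Theta^\pm_{t,0})^{-1}$ agree at $t=\bar t$ and satisfy (3.1).

*Step 3: gluing.* Let $\Phi$ and $\Phi'$ satisfy (3.1) on overlapping intervals, and let $\chi(t)$ pass from 0 to 1 inside the overlap. Then
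$$\Phi_{t,\sigma}\circ\Phi_{t,\chi(t)\sigma}^{-1}\circ\Phi'_{t,\chi(t)\sigma}$$
satisfies (3.1) and passes from $\Phi$ to $\Phi'$. Finitely many such steps give (3.1) on $T$. Lemma 2.3(ii) yields (ii).

*Step 4: the pairs.* Put $h=H(\cdot,\bar t)$. If $Y^*=\emptyset$, take $f=1$. Otherwise let $\varphi=\min_{Y^*}G(\cdot,y,\bar t)$, and let $\varphi'_\lambda$ be its mollification at scale $\lambda\ge0$. Take $Q$ and $\xi$ as in the proof of Lemma 3.3(iii).

Almost everywhere, $D\varphi$ equals $D_xG$ at a minimizer. Hence $D\varphi'_\lambda\,\xi\ge1$ near $Q$ for small $\lambda>0$. As in that proof, Lemma 3.2 maps $N$ onto $\{x\in X\mid h=0,\ \varphi'_\lambda\ge0\}$ and preserves the sign of $g$. The required gradients are independent, because $\xi$ increases $\varphi'_\lambda$ and is tangent to $\{h=0\}$ and to $\{h=g=0\}$. To obtain $f$, subtract from $\varphi'_\lambda$ a nonnegative function that vanishes near this set and is large outside $X$.

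Conversely, given a smooth pair, let $H=h$ and $V=(t-y^2)(y-3)(y-5)$. Let $G=g(x)$ for $y\le3/2$ and $G=f(x)$ for $y\ge5/2$. The index $y=4$ survives small perturbations, and $\max(\|h\|,-f)>0$ outside a compact set, so $F\in BD$. The only bifurcation point over $T$ is the birth at $(y,t)=(0,0)$. It satisfies (G2) and produces the given pair. □

## 4. Moduli in four or more parameters

THEOREM 4.1. *Let $p\ge4$ and $(n,m,r,a,b)=(4,1,3,0,4)$. There is a nonempty open set $\mathcal U\subset BD$ that meets every equivalence class in a nowhere dense set. In particular, $\mathcal U$ contains no stable data, and every residual subset of $\mathcal U$ meets uncountably many classes.*

*For all $F\in\mathcal U$ and $t\in T$, the set $M(t)$ is homeomorphic to a 3-ball or a 3-sphere and satisfies (EMFCQ) everywhere.*

*Proof.* We attach a convex plane region to certain parameter values and show that its affine shape is a topological invariant.

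Write $t=(t_0,\dots,t_{p-1})$ and $(\gamma_1,\gamma_2,\gamma_3)=(e^{x_1-2},1,e^{2-x_2})$. Consider the data

$$H=\|x\|^2-1,\qquad G=x_4+\varepsilon\sum_{i=1}^3\gamma_i(x)y_i,\qquad V=(y_1,y_2,y_3,v),$$

$$v=t_0+\sum_{i=1}^3(t_iy_i-y_i^2)-500\sum_{i<j}y_iy_j.$$

They lie in $BD$, with $Y(t)\subset\{\|y\|<2\}$. We fix a small $\varepsilon>0$ and then a small open neighbourhood $\mathcal U$ of these data. For $F\in\mathcal U$ we use the first three components of $V$ as $y$-coordinates, and we identify $\{H(\cdot,t)=0\}$ radially with the unit sphere $S^3$. Only $G$ and $v$ then differ from the formulas above.

*Step 1: the feasible sets.* For $x\in S^3$, every minimizer $y$ of $G(x,\cdot,t)$ on $Y(t)$ lies on a coordinate axis. To see this, suppose that $y_i,y_j>0$ with $i\ne j$. Consider the level curve of $G$ through $y$ along which only $y_i$ and $y_j$ vary. For the unperturbed data it is a line with direction $(\gamma_j,-\gamma_i)$. The second derivative of $v$ along it is
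$$2(500\gamma_i\gamma_j-\gamma_i^2-\gamma_j^2)>0,$$
because all ratios $\gamma_i/\gamma_j$ are at most $e^6$. Positivity persists in $\mathcal U$. So the curve contains points near $y$ with $v>0$. Decreasing $y_i$ at such a point lowers $G$ and keeps feasibility, a contradiction.

On the $i$th axis, $v$ is close to $t_0+t_iy_i-y_i^2$. The Morse coordinate at its maximum, translated so as to vanish at the origin, is a coordinate $s$ close to $y_i$ in which
$$v=\tau_0(t)+\tau_i(t)s-s^2 .$$
Here $\tau_0=v(0,t)$, and $\tau=(\tau_0,\dots,\tau_3)$ is close to $(t_0,\dots,t_3)$. Thus $(\tau,t_4,\dots,t_{p-1})$ are coordinates on $T$.

Let $A(t)$ be the set of those $i$ whose axis meets $Y(t)$, and let $s_i$ be the least feasible $s$ on that axis. If $\tau_0\ge0$, then $A(t)=\{1,2,3\}$ and all $s_i=0$. If $\tau_0=-\kappa^2$ with $\kappa>0$, then $i\in A(t)$ exactly when $\tau_i\ge2\kappa$, and in that case

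$$s_i=\theta_i\kappa,\qquad0<\theta_i\le1,\qquad\theta_i+\theta_i^{-1}=\tau_i/\kappa.\tag{4.1}$$

On $S^3$ without its poles, use $x_4$ and the direction $\omega\in S^2$ of $(x_1,x_2,x_3)$ as coordinates. For the point $s$ of the $i$th axis, the zero set of $G$ is a graph
$$x_4=\eta(\omega,t)-s\,\Gamma_i(\omega,s,t).$$
The functions $\Gamma_i/\varepsilon$ are smooth and as close to $\gamma_i(\omega)$ as we wish, with any fixed number of derivatives. In particular $0<\Gamma_1<\Gamma_2<\Gamma_3$ at each $\omega$, whatever values of $s$ are inserted. The function $G$ increases along each axis. So, with $z=x_4-\eta$,

$$M(t)=\Big\{z\ge-\min_{i\in A(t)}s_i\,\Gamma_i(\omega,s_i,t)\Big\},\tag{4.2}$$

north pole included, and $M(t)=S^3$ if $A(t)=\emptyset$. The northward direction is an (EMFCQ) vector. This proves the last assertion of the theorem.

*Step 2: the set $Z=\{t\in\operatorname{int}T\mid\tau=0\}$ is invariant.* For $t\in\operatorname{int}T$, count the Hausdorff limits of $M(t^\nu)$ over all sequences $t^\nu\to t$. Equivalences preserve $\operatorname{int}T$ and this number. For $\tau_0\ge0$ the number is at most two.

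For $\tau_0<0$ put $A'=\{i\mid\tau_i>2\kappa\}$ and $A''=\{i\mid\tau_i=2\kappa\}$. The limits are the sets (4.2) with $A(t)$ replaced by $A'\cup B$, where $B\subset A''$. Since $s_i=\kappa$ on $A''$, only the least element of $B$ matters. Hence there are four limits exactly on
$$E=\{\tau_0<0,\ \tau_1=\tau_2=\tau_3=2\kappa\}.$$
Within $\operatorname{int}T$ we have $Z=\operatorname{cl}E\setminus E$. So an equivalence between $F,F'\in\mathcal U$ maps $Z$ onto the corresponding set $Z'$.

*Step 3: limits of jumps.* Fix $\bar t\in Z$. The boundary $S=\{z=0\}$ of the ball $M(\bar t)$ is identified with $S^2$ by $\omega$. Define

$$w=(w_1,w_2)=\Big(\log\frac{\Gamma_1}{\Gamma_2},\ \log\frac{\Gamma_2}{\Gamma_3}\Big)(\omega,0,\bar t),\qquad\Omega_F(\bar t)=\Omega=w(S).$$

The map $w$ is close to the stable fold map $(\omega_1-2,\omega_2-2)$. Therefore $\Omega$ is a strictly convex disc in the open negative quadrant, and $w:S\to\Omega$ is an open map.

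Let $J(t)$ be the union of all limits in Step 2, minus $M(t)$. Consider the Hausdorff limits of nonempty sets $\operatorname{cl}J(t^\nu)$ with $t^\nu\to\bar t$. Let $\mathcal L$ consist of those limits that lie in $S$ and have interior points in $S$. Equivalences preserve $S$ and $\mathcal L$.

Unless $\tau_0<0$ and both $A'$ and $A''$ are nonempty, $J(t)$ is empty or contains the south pole. In the remaining case put $i=\min A''$. Then

$$J(t)=\Big\{-\kappa\min_{j\in A'}\theta_j\Gamma_j\le z<-\kappa\Gamma_i\Big\}.$$

Its projection to $S^2$ is given by $\Gamma_i/\Gamma_j<\theta_j$ for all $j\in A'$. It is empty unless $i<j$ for all these $j$.

Now let $L\in\mathcal L$. Pass to a subsequence along which $i$ and $A'$ are constant and the $\theta_j$ converge. Their limits are positive, since the sets are nonempty. We obtain
$$w^{-1}(\operatorname{int}P)\subset L\subset w^{-1}(P),$$
where $P$ is the intersection of one or two half-planes of different types from the list

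$$w_1\le c,\qquad w_2\le c,\qquad w_1+w_2\le c.\tag{4.3}$$

As $L$ has interior points, so has the convex set $P\cap\Omega$. Openness of $w$ then gives $L=w^{-1}(P)$.

Conversely, every single half-plane (4.3) whose boundary meets $\operatorname{int}\Omega$ occurs. Indeed $c<0$, and we may let $\kappa\to0$ in (4.1) with $\theta_i=1$, $\theta_j=e^c$ and the third index absent.

*Step 4: equivalences induce affine maps.* Order $\mathbb R^2$ componentwise. By Step 3, $w(\omega)\le w(\omega')$ holds if and only if every member of $\mathcal L$ that contains $\omega'$ also contains $\omega$. Hence an equivalence between $F$ and $F'$ induces a homeomorphism
$$\Psi:\Omega_F(\bar t)\to\Omega_{F'}(\psi(\bar t))$$
which is an order isomorphism.

Two interior points share a coordinate exactly when they are comparable and form a limit of incomparable pairs. Three points that pairwise share a coordinate lie on one horizontal or vertical line. So $\Psi$ preserves the family of horizontal and vertical chords. By connectedness it either keeps the two directions everywhere or interchanges them everywhere. After a possible interchange, $\Psi(w)=(\alpha(w_1),\beta(w_2))$ on $\operatorname{int}\Omega$.

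A chord $w_1+w_2=c$ bounds one of the sets found in Step 3. Its image therefore bounds such a set $P'$. No two points of the image share a coordinate, so the image lies on a line $w_1+w_2=c'$. Thus, locally and for small $\delta$,
$$\alpha(w_1+\delta)-\alpha(w_1)=\beta(w_2+\delta)-\beta(w_2).$$
Both sides depend only on $\delta$, and they do so continuously and additively. Hence $\Psi$ is locally affine, and so it is affine.

*Step 5: the classes are nowhere dense.* Choose $k=p+3$ distinct unit vectors $e_j\in\mathbb R^2$, and put $\ell(\Omega)=(\max_{w\in\Omega}e_j\cdot w)_j\in\mathbb R^k$. Let $t_F$ be the point of $Z$ with $t_4=\dots=t_{p-1}=0$. The map $\Lambda(F)=\ell(\Omega_F(t_F))$ is continuous on $\mathcal U$.

It is also open. Add $\sum_i\delta_i(x)y_i$ to $G$ and cut off. This leaves $t_F$ and $S$ unchanged and alters $\Gamma_i(\cdot,0,t_F)$ by $\delta_i|S$ times a fixed positive function. So every small smooth change of $w$ can be realized. Choose functions $\chi_j$ on $S$ with disjoint supports, equal to 1 near the maximizer of $e_j\cdot w$. For small $\lambda\in\mathbb R^k$, replacing $w$ by $w+\sum_j\lambda_j\chi_je_j$ adds $\lambda$ to $\Lambda(F)$.

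Fix $F'\in\mathcal U$. All our regions contain one fixed disc and lie in another. So the affine maps between them lie in a compact set $\mathcal K\subset\mathbb R^6$. By Step 4, $\Lambda$ maps the class of $F'$ in $\mathcal U$ into the compact set
$$\mathcal N=\{\ell(\Psi\,\Omega_{F'}(t))\mid\Psi\in\mathcal K,\ t\in\operatorname{cl}Z'\}.$$
This is a Lipschitz image of a subset of a manifold of dimension $6+(p-4)<k$. It has measure zero and hence no interior. As $\Lambda$ is continuous and open, $\Lambda^{-1}(\mathcal N)$ is nowhere dense. The remaining assertions follow from Definition 2.1 and Baire's theorem. □

## 5. Reduction to polynomial families

In this section $K\subset\mathbb R^k$ is any compact semialgebraic set, $E\subset K\times\mathbb R^q$ is semialgebraic, and $L\subset\mathbb R^l$ is compact. For a smooth map $f:\mathbb R^k\times\mathbb R^l\to\mathbb R^q$ put
$$E_f=\{(z,\lambda)\in K\times L\mid(z,f(z,\lambda))\in E\}.$$
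We say that $f$ has *degree* $\le d$ if it is a polynomial of degree $\le d$ in $z$ whose coefficients are smooth in $\lambda$. Limits and density refer to weak convergence.

### The critical ideal

Stratify $K\times\mathbb R^q$ as in (S1), compatibly with $E$. Let $C$ be the set of 1-jets $(z,u,Q)$ with $z\in K$ for which the graph of the matrix $Q$ is not transversal to the stratum through $(z,u)$. This set is semialgebraic.

The pairs consisting of a point of a stratum and a conormal line at that point form a set of dimension at most $k+q-1$. A nonzero covector $(\theta_1,\theta_2)$ annihilates the graph of $Q$ if $\theta_1+\theta_2Q=0$. This forces $\theta_2\ne0$ and imposes $k$ independent conditions on $Q$. Hence $\operatorname{codim}C\ge k+1$.

Let $\rho=(\rho_1,\rho_2,\dots)$ be finitely many generators of the ideal of polynomials vanishing on $C$. Their complex zero set also has codimension at least $k+1$. Put $\rho[f]=\rho(z,f,D_zf)$. Let $I_f$ be the ideal generated by its components among the germs of smooth functions along $K\times L$. By partitions of unity, membership in a power of $I_f$ is a local property.

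Call $f$ *$d$-finite at $\lambda$* if the following two conditions hold.

- The map $\rho[f](\cdot,\lambda)$ has finitely many zeros $z$ in $K$.
- The polynomials of degree $\le d$ map onto $\bigoplus_z\mathcal E_z/I_{f(\cdot,\lambda)}^3$. The sum runs over these zeros, and $\mathcal E_z$ is the ring of smooth germs at $z$.

We call $f$ *$d$-finite* if this holds at every $\lambda\in L$.

LEMMA 5.1. *Let $f$ be $d$-finite.*

(i) *Near $K\times L$, every smooth function is the sum of a function of degree $\le d$ and an element of $I_f^3$.*

(ii) *The map $f$ is $d$-finite at all $\lambda$ near $L$.*

*Proof.* Fix $\bar\lambda\in L$. At each zero $(z,\bar\lambda)$ of $\rho[f]$, consider the smooth germs in $(z,\lambda)$ modulo $I_f^3$. This algebra becomes finite-dimensional on setting $\lambda=\bar\lambda$. By Malgrange's preparation theorem (see [21]), it is therefore a finitely generated module over the germs in $\lambda$. By Nakayama's lemma, the monomials of degree $\le d$ generate the direct sum of these modules. At all other points of $K\times\{\bar\lambda\}$ the ideal is the unit ideal. This proves (i) near $K\times\{\bar\lambda\}$. A partition of unity in $\lambda$ gives (i).

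Apply (i) to the finitely many monomials of degree $d+1$. For $\lambda$ near $L$, it follows that every polynomial is congruent along $K$, modulo $I^3_{f(\cdot,\lambda)}$, to one of degree $\le d$. So this ideal contains a nonzero polynomial in each single variable $z_i$. It thus has finitely many zeros, and at each of them it contains a power of the maximal ideal. Hermite interpolation now gives (ii). □

The next proof is Tougeron's argument for properties that hold in general [21].

LEMMA 5.2. *The maps that are $d$-finite for some $d$ are dense.*

*Proof.* Let $B_e$ be the algebraic set of complex $(e+1)$-jets $P$, at variable points $z$, for which $I_P+\mathfrak m_z^{e+1}$ has codimension greater than $e$. Outside $B_e$, Nakayama's lemma gives $\mathfrak m_z^e\subset I_P$ for every representative. In particular, $B_{e'}$ projects into $B_e$ for $e'>e$.

Every jet has an extension outside some $B_{e'}$. Indeed, add to its Taylor polynomial a generic polynomial with terms of orders $e+2$ and $e+3$ at $z$. Such polynomials realize all 1-jets at each point other than $z$. Since $\{\rho=0\}$ has codimension greater than $k$, the resulting $\rho[P]$ has no complex zero except possibly $z$. By the Nullstellensatz, $I_P$ has finite codimension.

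Consequently, for large $e'$ the set $B_{e'}$ does not contain the full preimage of any irreducible component of $B_e$. Hence $\operatorname{codim}B_e\to\infty$.

Choose $e$ with $\operatorname{codim}B_e>k+l$. For almost every real polynomial map $P(z)$ of degree $\le e+1$, the $z$-jets of $f+P$ miss $B_e$. Then at each $\lambda$ the map $f+P$ is $d$-finite for some $d$. Lemma 5.1(ii) and compactness of $L$ give a common $d$. □

### Linked maps

Write $f\approx g$ if the components of $g-f$ lie in $I_f^3$ and the zero set of $\rho[f^s]$ in $K\times L$ is the same for all $f^s=f+s(g-f)$, $0\le s\le1$.

The first condition puts the 1-jet of $f^s-f$ into $I_f^2$. It therefore implies

$$\rho[f^s]=(1+\Delta_s)\,\rho[f],\tag{5.1}$$

where the smooth matrix $\Delta_s$ vanishes at the zeros of $\rho[f]$. Using (5.1) near these zeros and compactness elsewhere, we obtain two facts.

- If $f\approx g$, then $I_f=I_g$, $g\approx f$ and $\|\rho[f]\|\le c\|\rho[f^s]\|$. This remains true for slightly larger ranges of $\lambda$ and $s$.
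- Let $f\approx g$ be deformed so that $g_\sigma-f_\sigma\in I^3_{f_\sigma}$ near $K\times L\times\{0\}$, with coefficients smooth in $\sigma$. Then $f_\sigma\approx g_\sigma$ for small $\sigma$.

LEMMA 5.3. (i) *If $f$ is $d$-finite, then $f\approx g$ for some $g$ of finite degree.*

(ii) *Let $f$ be $d$-finite and $f\approx g$, with $g$ of degree $\le d$. For each deformation $f_\sigma$ there is a deformation $g_\sigma$ of degree $\le d$ such that $f_\sigma\approx g_\sigma$ for small $\sigma$.*

(iii) *If $f\approx g$, then for each deformation $g_\sigma$ there is a deformation $f_\sigma$ such that $f_\sigma\approx g_\sigma$ for small $\sigma$.*

*Proof.* We use Lemma 5.1(i) with $(\lambda,\sigma)\in L\times\{0\}$ as parameter. Sums run over multi-indices with $|\alpha|=3$.

(i) Approximate $f$ by polynomials. By Lemma 2.3 there is a deformation $f+\sigma R$ that is polynomial for $\sigma=2^{-i}$. Write $R\equiv P$ modulo $I_f^3$, with $P$ of degree $\le d$. Take $g=f+\sigma R-\sigma P$ at $\sigma=2^{-i}$, with $i$ large.

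(ii) Write $g=f+\sum c_\alpha\rho[f]^\alpha$. Near $K\times L$ we then have $f_\sigma+\sum c_\alpha\rho[f_\sigma]^\alpha=g+\sigma R$ with $R$ smooth. Write $R\equiv P$ modulo $I^3_{f_\sigma}$, with $P$ of degree $\le d$, and put $g_\sigma=g+\sigma P$.

(iii) Write $f=g+\sum c_\alpha\rho[g]^\alpha$, and put
$$f_\sigma=f+(g_\sigma-g)+\sum c_\alpha\big(\rho[g_\sigma]^\alpha-\rho[g]^\alpha\big).\qquad\square$$

The following proof uses a stratified version of Kuo's vector field [15].

LEMMA 5.4. *If $f\approx g$, some homeomorphism of $K\times L$ preserves $\lambda$ and maps $E_f$ onto $E_g$.*

*Proof.* Enlarge the ranges of $\lambda$ and $s$ slightly to open sets. Put $\Psi(z,\lambda,s)=(z,f^s(z,\lambda))$, and work on the set where $z\in K$ and $\rho[f]\ne0$. There $\Psi(\cdot,\lambda,s)$ is transversal to the strata, and we stratify by their preimages. Below, $c$ denotes constants that do not depend on the point.

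Fix a point of this set, and let $S$ be the stratum through its image. Apply (S2) to the orthogonal projection onto the tangent space of $S$. We get local rugose fields $\zeta_i$, tangent to the strata, whose values at the image point form an orthonormal basis of that tangent space. Put $R=[D_z\Psi,\ \zeta_1\circ\Psi,\ \zeta_2\circ\Psi,\dots]$. We claim that, at the chosen point,

$$\|\rho[f^s]\|\le c\,\|\theta R\|\quad\text{for all unit covectors }\theta.\tag{5.2}$$

It suffices to consider small $\epsilon=\|\theta R\|$. The component $(\theta_1,\theta_2)$ of $\theta$ conormal to $S$ differs from $\theta$ by at most $\epsilon$. So $\|\theta_1+\theta_2D_zf^s\|\le c\epsilon$ and $\|\theta_2\|\ge1/c$. A rank-one change of $D_zf^s$ of norm at most $c\epsilon$ therefore moves the jet into $C$. As $\rho$ is locally Lipschitz and vanishes on $C$, (5.2) follows.

Let $\xi$ consist of the first $k$ components of $-R^T(RR^T)^{-1}D_s\Psi$. Near the chosen point, $\partial_s+\xi\,\partial_z$ is rugose and tangent to the strata. Since $\|g-f\|\le c\|\rho[f]\|^3$, (5.2) and continuity give $\|\xi\|\le c\|\rho[f]\|^2$ there. A smooth partition of unity yields a global field with the same properties.

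Along its trajectories, the logarithmic derivative of $\|\rho[f]\|$ is bounded. So they stay away from the zeros of $\rho[f]$ and exist for $0\le s\le1$, in both directions. The time-one map displaces a point by at most $c\|\rho[f]\|^2$. It therefore extends by the identity to a homeomorphism of $K\times L$. It maps $E_f$ onto $E_g$, because the flow preserves strata and $f=g$ at the zeros of $\rho[f]$. □

### Rigid maps

Suppose that an equivalence relation on maps is given for which $f\approx g$ implies equivalence. Call $f$ *rigid* if, for each deformation, $f_\sigma$ is equivalent to $f$ for small $\sigma$. For $f$ of degree $\le d$, define *$d$-rigid* in the same way, using only deformations of degree $\le d$.

LEMMA 5.5. *Suppose that, for every $d$, each $d$-finite map of degree $\le d$ is a limit of $d$-rigid maps. Then rigid maps are dense. The same holds for pairs $(H,f)$, where $H$ is a further smooth map that is perturbed and deformed without restriction.*

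*Proof.* By Lemmas 5.2 and 5.3(i), it suffices to approximate a map $f\approx g$ such that $f$ is $d$-finite and $g$ has degree $\le d$. Then $g$ is $d$-finite too. Lemma 2.3 gives a deformation $g_\sigma$ of degree $\le d$ that is $d$-rigid at $\sigma=2^{-i}$. Lemma 5.3(iii) gives $f_\sigma\approx g_\sigma$, and $f_\sigma$ is $d$-finite for small $\sigma$ by Lemma 5.1(ii). Lemma 5.3(ii) now shows that $f_{2^{-i}}$ is rigid for large $i$. For pairs, $H$ is left unchanged in each passage between $f$ and $g$. □

PROPOSITION 5.6. *Let $L=T$. Call $f$ and $g$ equivalent if a homeomorphism of $K\times T$, covering a homeomorphism of $T$, maps $E_f$ onto $E_g$. Then rigid maps are dense.*

*Proof.* By Lemma 5.4 we may use Lemma 5.5. Fix $d$, and let $\mathcal P$ be the space of polynomial maps $\mathbb R^k\to\mathbb R^q$ of degree $\le d$. Let $\mathcal A$ be the interior of the semialgebraic set of those $P$ for which $\rho[P]$ has finitely many zeros in $K$.

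*Step 1.* We stratify the projection $\pi:K\times\mathcal A\to\mathcal A$ by the usual method for maps that are finite on their critical set [4, Chapter I]. The set $\Sigma=\{(z,P)\mid\rho[P](z)=0\}$ is closed and has finite fibres. The submersion $(z,P)\mapsto(z,P(z))$ pulls our strata back to Whitney strata $\tilde S$ of $K\times\mathcal A$. Each $\tilde S\setminus\Sigma$ maps submersively to $\mathcal A$.

Over a stratum $B\subset\mathcal A$ we shall use the *noncritical* strata $(\tilde S\setminus\Sigma)\cap\pi^{-1}B$ and the *critical* strata $\tilde S\cap\Sigma\cap\pi^{-1}B$.

Suppose that strata have been chosen outside a closed semialgebraic subset $\mathcal A_j\subset\mathcal A$ of dimension $\le j$. The set $\Sigma\cap\pi^{-1}\mathcal A_j$ also has dimension $\le j$. By (S1) and generic smoothness, we can remove from $\mathcal A_j$ a closed semialgebraic set $\mathcal A_{j-1}$ of dimension $<j$ so that the remainder $B$ has these properties.

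- It is a $j$-manifold, and the earlier strata of $\mathcal A$ are Whitney regular over it.
- The critical strata over $B$ are open in $\Sigma\cap\pi^{-1}B$ and map locally diffeomorphically to $B$.
- The earlier strata of $K\times\mathcal A$ and the noncritical strata over $B$ are Whitney regular over these critical strata.

Descending induction completes the construction. Outside $\Sigma$, the result is the transversal intersection of two Whitney stratifications, so it is Whitney regular there too. At noncritical points, Thom's condition follows from Whitney's condition (a) and transversality of the graph of $P$. At critical strata it is automatic, since the kernel is zero.

*Step 2.* Regard a $d$-finite map of degree $\le d$ as a smooth map $g:\mathbb R^p\to\mathcal P$. Lemma 5.1(ii), applied to $(z,P)\mapsto P(z)$, shows that $g(T)\subset\mathcal A$. After adding an arbitrarily small constant, $g|\operatorname{int}T$ and $g|\partial T$ are transversal to the strata of $\mathcal A$. For any deformation $g_\sigma$ in $\mathcal P$, this remains true on an open interval $J$ around $0$.

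Pull back the stratifications of Step 1, treating $\operatorname{int}T$ and $\partial T$ separately. Transversality preserves Whitney regularity, and the kernels in Thom's condition are unchanged. So (S3) applies to $K\times T\times J\to T\times J\to J$. The sets $E_{g_\sigma}$ together form a union of strata. Hence the perturbed $g$ is $d$-rigid. □

## 6. The Genericity Theorem for the sets REG and GBD

We apply Section 5 twice, once in the variable $y$ and once in the variable $x$.

LEMMA 6.1. *Let $X\subset\mathbb R^n$ be a closed ball, $K\subset\mathbb R^r$ a compact semialgebraic set, and $E\subset K\times\mathbb R^q$ a semialgebraic set. For smooth maps $H(x,t)$ and $W(y,x,t)$ put*
$$M(H,W)=\{(x,t)\in X\times T\mid H(x,t)=0,\ (y,W(y,x,t))\notin E\text{ for all }y\in K\}.$$
*Compare these sets by homeomorphisms of $X\times T$ that cover homeomorphisms of $T$. Then rigid pairs $(H,W)$ are weakly dense.*

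*Proof.* Take $z=y$ and $L=X\times T$ in Section 5. If $W\approx W'$, Lemma 5.4 shows that $E_W$ and $E_{W'}$ have the same projection to $X\times T$. So $M(H,W)=M(H,W')$, and Lemma 5.5 is applicable.

A map $W$ of degree $\le d$ is the same as a smooth map $\beta(x,t)$ into the space $\mathcal P$ of polynomial maps of degree $\le d$. The set
$$D=\{P\in\mathcal P\mid(y,P(y))\notin E\text{ for all }y\in K\}$$
is semialgebraic by the Tarski–Seidenberg theorem. Moreover, $M(H,W)$ is the preimage of $\{0\}\times D$ under $(H,\beta)$. Proposition 5.6, with $z=x$ and the compact set $X$, shows that $d$-rigid pairs are dense among all pairs of degree $\le d$. Lemma 5.5 completes the proof. □

THEOREM 6.2 (Genericity Theorem). *For every $p\ge1$ and all dimensions $n,m,r,a,b$:*

(i) *The stable generalized data are open and dense in $GBD$.*

(ii) *The stable data are open and dense in $REG$.*

*Proof.* A homeomorphism of $X\times T$ as in Lemma 6.1 preserves $\partial X\times T$, so it extends radially to $\mathbb R^n\times T$. Also, rigidity in that lemma depends only on the restriction of the pair to $K\times X\times T$.

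(i) Take $X$ and $K$ from Definition 2.2. Let $W=(G,U,V)$ and $E=K\times(-\infty,0)\times\{0\}\times[0,\infty)^b$. Approximate $F$ by rigid data and cut off. The resulting data are stable by Lemma 2.3(ii).

(ii) We first make the index set constant. Consider a smooth family of finite systems, with parameters $t\in T$ and $s$ in a compact interval. Suppose that its feasible sets in $K$ avoid $\partial K$ and satisfy (LICQ). Near a feasible point, some field $\partial_s+\zeta\,\partial_y$ annihilates the constraints active at that point. Restrict it to a neighbourhood where the other constraints are positive. Patch these fields with $\partial_s$ on the complement of the feasible set. Near each feasible point the result annihilates the constraints active there, so its flow transports the feasible sets.

Choose a polynomial system that is $C^1$-close to $(U,V)(\cdot,0)$ on $K$, and let $K_0$ be its feasible set in $K$. Apply the construction to the segment between the two systems, and then to $(U,V)(\cdot,st)$, $0\le s\le1$. We obtain a smooth family of diffeomorphisms $\phi_t$ of $\mathbb R^r$ with $\phi_t(K_0)=Y(t)$ for $t\in T$. In the same way, each compactly supported deformation of $(U,V)$ gives a deformation $\phi_{t,\sigma}$ with $\phi_{t,\sigma}(K_0)=Y_\sigma(t)$ for small $\sigma$.

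Apply Lemma 6.1 to $K_0$, $E=K_0\times(-\infty,0)$ and $W=G(x,\phi_t(y),t)$. Transforming back and cutting off, we find data $(H',G',U,V)$ arbitrarily near $F$ for which $(H',G'\circ\phi_t)$ is rigid. Any compactly supported deformation of all four components has, for small $\sigma$, the same feasible sets as the deformation $(H'_\sigma,G'_\sigma\circ\phi_{t,\sigma})$ of this pair. Lemma 2.3(ii) gives stability. □

COROLLARY 6.3. *In Theorem 6.2, and in $BD$ for $p=1$, every stable family is equivalent to one for which $M_F$ is semialgebraic. The stable families form countably many classes. For each of them, $T$ splits into finitely many subsets over each of which the family is a topological product.*

*Proof.* Approximate the data by polynomials with rational coefficients and cut off. Take the balls $X$ and $K$ with rational centres and radii, which is possible after an arbitrarily small change of them. This gives the first two assertions. The third follows from Hardt's theorem [8] that a continuous semialgebraic map is trivial over each piece of a finite semialgebraic partition of its target. □

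REMARK 6.4. Theorem 6.2(i) is consistent with Theorem 4.1. The families in $\mathcal U$ become stable after suitable arbitrarily small perturbations, but these perturbations must make $V$ depend on $x$.

### Summary

The table collects the results for smooth data over a compact parameter ball, under the boundedness assumption of Definition 2.2.

| Index set | Parameters | Stable families | Reference |
|---|---|---|---|
| $Y(t)$, arbitrary | $p=1$ | open and dense; the generic jumps are the smooth pairs | Theorem 3.4 |
| $Y(t)$, arbitrary | $p=2,3$ | density not decided here | – |
| $Y(t)$, arbitrary | $p\ge4$ | not dense for $(n,m,r,a,b)=(4,1,3,0,4)$; no countable generic classification | Theorem 4.1 |
| $Y(t)$ with (LICQ) | any $p$ | open and dense | Theorem 6.2(ii) |
| $Y(x,t)$, arbitrary | any $p$ | open and dense | Theorem 6.2(i) |
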